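\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\rp}[1]{\overset{#1}{\rightsquigarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wf}{W_{\mathrm{fin}}}
\newcommand{\lang}{\mathrm{L}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[A direct proof of completeness]{A direct proof of the completeness result\\ for prefix-independent positional objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider positional strategies for the protagonist in infinite duration games over a countable alphabet.
Ohlmann and Skrzypczak proved that if a prefix-independent objective is positional over finite arenas and has a weakly neutral letter, then it contains a prefix-independent objective which is equivalent to it over finite arenas and positional over all arenas.
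Their proof goes through monotone graphs, history-deterministic co-B\"uchi automata and universal graphs.
We give a short proof which needs none of these: a positional strategy in an auxiliary finite game tells the protagonist directly which of her moves to keep.

We then show, by replacing one lemma, that the assumption of a neutral letter can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}

We begin by recalling the problem and what is known about it.

\para{Games.}
Two players, Eve and Adam, build an infinite path in an \emph{arena}, a directed graph whose edges carry letters from a countable alphabet $C$.
The owner of the current vertex picks the next edge, and Eve's goal is that the resulting word lies in an \emph{objective} $W \subseteq C^\omega$.
The objective is \emph{positional} over a class of arenas if, whenever Eve can win on one of them, she can do so by looking only at the current vertex.
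The class matters.
For instance, the mean-payoff objective $\limsup_k \frac1k \sum_{i<k} w_i \leq 0$ is positional over finite arenas~\cite{EM79}, but not over arbitrary ones~\cite[Section~4.1]{OS26}.

\para{Completeness.}
Two objectives are \emph{finitely equivalent}, written $W \equiv W'$, if Eve wins them on the same finite arenas.
Ohlmann and Skrzypczak showed that examples like the one above can be repaired without changing the winner of any finite game.

\begin{theorem}[{\cite[Theorem~1.3]{OS26}}]\label{thm:main}
Assume that $W \subseteq C^\omega$ is prefix-independent, is positional over finite arenas, and has a weakly neutral letter.
Then some prefix-independent objective $W' \subseteq W$ with $W' \equiv W$ is positional over arbitrary arenas.
\end{theorem}

Their proof, the only one we are aware of, runs as follows.
A structuration lemma embeds each finite graph satisfying $W$ into a totally ordered monotone one.
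These graphs are assembled into an infinite co-B\"uchi automaton, which is shown to be history-deterministic.
The automaton is normalised and turned into an almost universal graph.
Positionality then follows from two results of Ohlmann's theory of universal graphs~\cite[Theorem~3.2 and Lemma~4.5]{Ohl23}.

\para{Recent developments.}
Casares and Ohlmann lifted positionality~\cite{CO24}, and then memory bounds~\cite{CO25}, from finite to arbitrary arenas in the case of $\omega$-regular objectives.
Sun~\cite{Sun26} proved, with no neutral letter, that countable unions of prefix-independent positional $\mathbf{\Pi}^0_3$ objectives are positional; there, each objective is assumed from the start to be positional over arbitrary arenas.
Neither setting covers Theorem~\ref{thm:main}.

\subsection{Contributions}

This paper has two contributions.

\para{A direct proof.}
We prove Theorem~\ref{thm:main} from the definitions, using no outside results other than K\"onig's and Zorn's lemmas.
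The objective $W'$ is the same as in~\cite{OS26}.

The idea is as follows.
Suppose that a strategy maps into a finite graph $G$ satisfying $W$.
A vertex $v$ of the arena may occur many times in the strategy, and these occurrences are sent to a set $X_v$ of vertices of $G$.
We want to select one occurrence and always play as it does.
So we consider the finite game where Adam names sets of vertices of $G$ and Eve answers with elements of these sets.
A positional winning strategy in this game picks an element of each $X_v$, and this is the selection we need.

\para{Removing the neutral letter.}
The neutral letter appears in a single lemma of the proof.
A longer argument for that lemma gives the following strengthening, which to our knowledge is new.

\begin{theorem}\label{thm:no-neutral}
Assume that $W \subseteq C^\omega$ is prefix-independent and positional over finite arenas.
Then some prefix-independent objective $W' \subseteq W$ with $W' \equiv W$ is positional over arbitrary arenas.
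\end{theorem}

\para{Origin of the ideas.}
The game on sets is a variant of Ohlmann's~\cite[Section~3.3]{Ohl23}, close to the one in~\cite[Lemma~4.1]{Sun26}.
In those works it serves to construct a well-ordered monotone graph, and one then imitates a least occurrence of each vertex, following Emerson and Jutla~\cite{EJ91}.
Our simplification is to use Eve's answers as they are, so that no order has to be built or maintained.
The diagonal argument in Lemma~\ref{lem:tame} is the usual Baire category argument, and plays the role of~\cite[Claim~3.4]{OS26}.
The final gluing of partial strategies is standard, see~\cite{Zie98,Kop06}.
Avoiding a neutral letter by colouring the arena and fixing Eve's moves on one independent set at a time is due to Sun~\cite[Section~4.2]{Sun26}; what we add for Theorem~\ref{thm:no-neutral} is a way to perform each such step using positionality over finite arenas only.

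\para{Structure of the paper.}
Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:no-neutral} is needed only for Theorem~\ref{thm:no-neutral}.

\section{Preliminaries}\label{sec:prelim}

We keep the conventions of~\cite{OS26}, and add the notion of a partial strategy.

\para{Graphs.}
Throughout, the alphabet $C$ is at most countable.
A \emph{graph} $G$ has a set of vertices $V(G)$ and a set of edges $E(G) \subseteq V(G) \times C \times V(G)$, written $v \re c v'$, with at least one edge leaving each vertex.
It is \emph{finite} if both sets are.
The notation $v \rp u v'$ stands for a finite path with label $u$, and $\lang(G)$ for the set of labels of infinite paths, starting anywhere.
We say that $G$ \emph{satisfies} $W$ when $\lang(G) \subseteq W$.

Given any map $\phi$ defined on $V(G)$, the \emph{image} $\phi(G)$ is the graph with a vertex $\phi(v)$ for each vertex $v$ of $G$, and an edge $\phi(v) \re c \phi(v')$ for each edge $v \re c v'$ of $G$.
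The map is a \emph{morphism} $G \to H$ if $\phi(G)$ is a subgraph of $H$; in this case $\lang(G) \subseteq \lang(H)$.

\para{Games.}
An \emph{arena} is a graph $A$ in which every vertex belongs either to Eve or to Adam.
A \emph{partial strategy} is a graph $S$ with a morphism $\pi\colon S \to A$ such that, whenever $\pi(s)$ belongs to Adam, every edge leaving $\pi(s)$ is the image of an edge leaving $s$.
Its \emph{domain} is $\pi(V(S))$, and it is a \emph{strategy} if the domain is $V(A)$.
It is \emph{positional} if $\pi$ is injective.
We then view it as a subgraph of $A$ which contains, together with a vertex of Adam, all edges leaving that vertex.

Eve \emph{wins} $(A,W)$ if some strategy in $A$ satisfies $W$.
The objective $W$ is \emph{positional} over finite (resp.\ arbitrary) arenas if, on every finite (resp.\ every) arena where Eve wins, some positional strategy satisfies $W$.
It is \emph{prefix-independent} if $cw \in W \Leftrightarrow w \in W$ for all $c \in C$ and $w \in C^\omega$.

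\para{Neutral letters.}
We call $\eps \in C$ \emph{weakly neutral} for $W$ if, for all non-empty finite words $u_0,u_1,\dots$, we have $u_0 u_1 \dots \in W \Leftrightarrow \eps u_0 \eps u_1 \dots \in W$.
We only use the case where each $u_i$ is a letter.

\section{From finite to arbitrary arenas}\label{sec:main}

For the rest of the paper, $W$ is a prefix-independent objective which is positional over finite arenas.

\subsection{The finitary substitute}

Following~\cite[Section~4.2]{OS26}, where the next lemma is also observed, we take for $W'$ the objective
\[
    \Wf = \bigcup \big\{ \lang(G) \mid G \text{ is a finite graph satisfying } W \big\} \subseteq W.
\]

\begin{lemma}\label{lem:substitute}
The objective $\Wf$ is prefix-independent, and $\Wf \equiv W$.
\end{lemma}

\begin{proof}
Each $\lang(G)$ is closed under taking suffixes.
To prepend a letter $c$ to a path in $G$, add a fresh vertex with a $c$-edge to the start of the path; the graph still satisfies $W$.
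If Eve wins $(A,W)$ with $A$ finite, then her positional winning strategy is a finite graph satisfying $W$, hence $\Wf$.
The converse follows from $\Wf \subseteq W$.
\end{proof}

Call a graph \emph{tame} if it has a morphism into a finite graph satisfying $W$.
Tame graphs satisfy $\Wf$.
Our first step is to find a tame part in any winning strategy.

\begin{lemma}\label{lem:tame}
If Eve wins $(A,\Wf)$ and $A$ is non-empty, then she has a non-empty tame partial strategy in $A$.
\end{lemma}

\begin{proof}
Let $(S,\pi)$ be a strategy satisfying $\Wf$; in particular $\Wf \neq \emptyset$.
As $C$ is countable, we can list the non-empty finite graphs satisfying $W$ as $G_0,G_1,\dots$, up to isomorphism.
Say that a finite word is \emph{readable} in $G_n$ if it labels a path there.

There are $s \in V(S)$ and $n$ such that the labels of all finite paths from $s$ are readable in $G_n$.
Otherwise, we could build a path $s_0 \rp{u_0} s_1 \rp{u_1} \cdots$ in $S$ where each $u_n$ is not readable in $G_n$, and so is non-empty.
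Its label would lie in no $\lang(G_n)$, although $S$ satisfies $\Wf$.

Let $T$ be the unfolding of $S$ from $s$: its vertices are the finite paths from $s$, and $t \re c t'$ when $t'$ extends $t$ by a $c$-edge.
Applying $\pi$ to the last vertex of each path makes $T$ a partial strategy.
As in the subset construction, let $\phi(t) \neq \emptyset$ be the set of last vertices of those paths in $G_n$ which have the same label as $t$.
For each edge $Q \re c Q'$ of $\phi(T)$, every vertex of $Q'$ is reached from $Q$ by a $c$-edge of $G_n$.
Hence $\phi(T)$ is finite and, tracing such edges backwards, all prefixes of any $w \in \lang(\phi(T))$ are readable in $G_n$.
By K\"onig's lemma $w \in \lang(G_n) \subseteq W$, so $T$ is tame.
\end{proof}

\subsection{Making a tame strategy positional}

We now come to the heart of the proof.

\begin{lemma}\label{lem:select}
Assume that $W$ has a weakly neutral letter $\eps$.
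For every tame partial strategy $(S,\pi)$ in an arena $A$, some positional partial strategy with the same domain satisfies $\Wf$.
\end{lemma}

\begin{proof}
Take a morphism $\phi\colon S \to G$, where $G$ is finite and satisfies $W$.
Let $B$ be the finite arena in which Adam owns the vertices of $G$, Eve owns the non-empty sets $X \subseteq V(G)$, and the edges are
\[
    p \re c X \quad \text{if $p \re c q$ in $G$ for some $q \in X$,}
    \qquad\qquad
    X \re\eps q \quad \text{if $q \in X$.}
\]
Eve wins $(B,W)$ by always moving to a vertex $q$ which justified Adam's last move.
Formally, this strategy has the vertices of $G$ and the pairs $(X,q)$ with $q \in X$, the pair lying above $X$.
Its edges are $(X,q) \re\eps q$, and $p \re c (X,q)$ whenever $p \re c q$ in $G$.
Up to a first letter, its infinite paths have labels $\eps c_0 \eps c_1 \dots$ with $c_0c_1\dots \in \lang(G)$, so it satisfies $W$.

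Since $B$ is finite, some positional strategy $Z$ in $B$ satisfies $W$.
Let $f(X) \in X$ be a successor of $X$ in $Z$.
For each $v$ in the domain of $S$, put $X_v = \phi(\pi^{-1}(v))$ and select
\[
    s_v \in \pi^{-1}(v) \qquad \text{with} \qquad \phi(s_v) = f(X_v).
\]
Let $P$ be the positional partial strategy which plays at $v$ as $S$ does at $s_v$: it has an edge $v \re c \pi(s')$ for each edge $s_v \re c s'$ of $S$.

Consider such an edge and let $v' = \pi(s')$.
We have $f(X_v) \re c \phi(s')$ in $G$ and $\phi(s') \in X_{v'}$.
As $Z$ contains all of Adam's edges,
\[
    X_v \re\eps f(X_v) \re c X_{v'} \quad \text{is a path in } Z.
\]
Let $H$ be the image of $P$ under $v \mapsto X_v$.
We have just seen that each $c$-edge of $H$ expands to a path labelled $\eps c$ in $Z$ with the same endpoints.
So $H$ is finite, and $c_0 c_1 \dots \in \lang(H)$ implies $\eps c_0 \eps c_1 \dots \in \lang(Z) \subseteq W$.
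By neutrality $H$ satisfies $W$, and therefore $\lang(P) \subseteq \lang(H) \subseteq \Wf$.
\end{proof}

\subsection{The completeness result}

It remains to cover the whole arena.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:substitute}, it suffices to show that $\Wf$ is positional over arbitrary arenas.
Let $(S,\pi)$ be a strategy satisfying $\Wf$ in an arena $A$.

Consider the positional partial strategies in $A$ which satisfy $\Wf$, the empty one included.
Say that $P'$ \emph{extends} $P$ if it contains $P$ and has no further edge leaving a vertex of $P$.
The union of a chain is an upper bound for it, because a path in the union stays in any member which contains its first vertex.
By Zorn's lemma there is a maximal $P$.
Suppose that $R = V(A) \setminus V(P)$ is non-empty.

No vertex of Eve in $R$ has an edge into $V(P)$, and no vertex of Adam in $R$ has all its edges into $V(P)$.
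Indeed, by prefix-independence of $\Wf$, we could otherwise extend $P$ by this vertex and its edges into $V(P)$.
It follows that restricting $A$ to $R$, and $S$ to $\pi^{-1}(R)$, leaves every vertex with an outgoing edge.
We thus obtain an arena $A'$ and a strategy in $A'$ satisfying $\Wf$.

Lemmas~\ref{lem:tame} and~\ref{lem:select} give a non-empty positional partial strategy $P'$ in $A'$ satisfying $\Wf$.
Take the union of $P$, $P'$, and all edges of $A$ from Adam's vertices in $P'$ to $V(P)$.
This is a positional partial strategy in $A$.
Each of its infinite paths either stays in $P'$ or has a suffix in $P$, so it satisfies $\Wf$.
This contradicts the maximality of $P$.
Hence $R$ is empty, and $P$ is the required strategy.
\end{proof}

\section{Removing the neutral letter}\label{sec:no-neutral}

Our aim here is to prove Lemma~\ref{lem:select} without $\eps$.
This letter gave Eve a turn of her own between two moves of Adam.
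No extra turn is needed if we only fix her moves at vertices which are not adjacent.
Call a set $I$ of Eve's vertices \emph{independent} if no edge joins two distinct vertices of $I$; loops are allowed.

\begin{lemma}\label{lem:independent}
Suppose that Eve has a tame strategy in $A$, and let $I$ be an independent set.
Then one can delete all but one of the edges leaving each vertex of $I$, in such a way that Eve still has a tame strategy.
\end{lemma}

\begin{proof}
Let $(S,\pi)$ be the strategy and $\phi\colon S \to G$ a morphism, where $G$ is finite and satisfies $W$.
The \emph{type} $\tau(v)$ of $v \in I$ is the set which records, for each edge $s \re c s'$ with $\pi(s) = v$, the pair $(c,\ast)$ if $\pi(s') = v$, and the pair $(c,\phi(s'))$ otherwise.
There are finitely many types, and we regard them as distinct from the vertices of $G$.
Put
\[
    \psi(s) = \begin{cases} \tau(\pi(s)) & \text{if } \pi(s) \in I, \\ \phi(s) & \text{otherwise.} \end{cases}
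\]
Let $B$ be the finite arena $\psi(S)$, where Eve owns the types and Adam the other vertices.

Consider the image of $S$ under $s \mapsto (\psi(s),\phi(s))$.
The first projection makes it a strategy in $B$, since every vertex and edge of $B$ has a preimage, and a vertex $q$ of Adam has only the preimage $(q,q)$.
The second projection is a morphism to $G$.
So Eve wins $(B,W)$, and some positional strategy $Z$ in $B$ satisfies $W$.

Let $v \in I$.
By independence, the images under $\psi$ of the edges starting in $\pi^{-1}(v)$ are exactly
\[
    \tau(v) \re c \tau(v) \ \text{ for } (c,\ast) \in \tau(v),
    \qquad
    \tau(v) \re c q \ \text{ for } (c,q) \in \tau(v) \text{ with } q \in V(G).
\]
This list depends only on $\tau(v)$, so it contains all edges of $B$ leaving $\tau(v)$.
Hence some edge $s_v \re{c_v} t_v$ of $S$ with $\pi(s_v) = v$ has its image in $Z$.

For each $v \in I$, keep in $A$ only the outgoing edge $v \re{c_v} \pi(t_v)$, and in $S$ replace the edges leaving each $s \in \pi^{-1}(v)$ by the single edge $s \re{c_v} t_v$.
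This yields a strategy $S'$ in the reduced arena.
The map $\psi$ sends the new edges into $Z$, because $\psi(s) = \psi(s_v)$.
It sends all other edges of $S'$ to edges of Adam in $B$, which are in $Z$ too.
Thus $\psi\colon S' \to Z$ is a morphism, and $S'$ is tame.
\end{proof}

We will use the compactness theorem of de Bruijn and Erd\H{o}s~\cite[Theorem~1]{BE51}: for a positive integer $m$, an undirected graph is $m$-colourable as soon as all its finite subgraphs are.

\begin{lemma}\label{lem:select-general}
For every tame partial strategy $(S,\pi)$ in an arena $A$, some positional partial strategy with the same domain satisfies $\Wf$.
\end{lemma}

\begin{proof}
Take $\phi\colon S \to G$ as before, and let $k = |V(G)|$.
Replace $S$ by its image under $s \mapsto (\pi(s),\phi(s))$, and then keep a single outgoing edge at each vertex lying above a vertex of Eve.
With the two projections as $\pi$ and $\phi$, this is still a tame partial strategy with the same domain.
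It is therefore a tame strategy in the arena $A' = \pi(S)$, where Adam's vertices retain all their edges from $A$, and Eve's vertices have at most $k$ outgoing edges.

Any $n \geq 1$ vertices of Eve span at most $kn$ edges of $A'$, so one of them is adjacent to at most $2k$ of the others.
By induction, every finite set of Eve's vertices splits into $2k+1$ independent sets.
By compactness, so does the set of all her vertices in $A'$.

Apply Lemma~\ref{lem:independent} to these $2k+1$ sets in turn.
We obtain an arena $P$ in which Eve has a tame strategy, and each of her vertices has just one outgoing edge.
As she has no choice left, every infinite path of $P$ lifts to that strategy, so $P$ satisfies $\Wf$.
No vertex and no edge of Adam was deleted from $A'$, so $P$ is a positional partial strategy in $A$ with the required domain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no-neutral}]
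The proof of Theorem~\ref{thm:main} used the neutral letter only through Lemma~\ref{lem:select}.
Use Lemma~\ref{lem:select-general} in its place.
\end{proof}

\section{Conclusion}

We proved the completeness result of Ohlmann and Skrzypczak by working directly with strategies, and showed that it holds without a neutral letter.
Their characterisation of positional prefix-independent $\mathbf{\Sigma}^0_2$ objectives with a strongly neutral letter~\cite[Theorem~1.2]{OS26} is neither used nor reproved here.

\para{Open questions.}
Theorem~\ref{thm:no-neutral} does not tell whether adding a neutral letter to an objective preserves positionality, as conjectured in~\cite{Ohl23}.
It would also be interesting to know what remains of the completeness result without prefix-independence, on which our gluing step relies.

\begin{thebibliography}{Kop06}

\bibitem[BE51]{BE51}
N.~G. de~Bruijn and P.~Erd\H{o}s.
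A colour problem for infinite graphs and a problem in the theory of relations.
\emph{Indagationes Mathematicae}, 13:371--373, 1951.

\bibitem[CO24]{CO24}
A.~Casares and P.~Ohlmann.
Positional $\omega$-regular languages.
In \emph{LICS}, 2024. arXiv:2401.15384.

\bibitem[CO25]{CO25}
A.~Casares and P.~Ohlmann.
The memory of $\omega$-regular and $\mathrm{BC}(\Sigma^0_2)$ objectives.
arXiv:2502.05840, 2025.

\bibitem[EJ91]{EJ91}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{FOCS}, pages 368--377, 1991.

\bibitem[EM79]{EM79}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8:109--113, 1979.

\bibitem[Kop06]{Kop06}
E.~Kopczy\'nski.
Half-positional determinacy of infinite games.
In \emph{ICALP}, volume 4052 of \emph{LNCS}, pages 336--347, 2006.

\bibitem[Ohl23]{Ohl23}
P.~Ohlmann.
Characterizing positionality in games of infinite duration over infinite graphs.
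\emph{TheoretiCS}, 2, article~3, 2023.

\bibitem[OS26]{OS26}
P.~Ohlmann and M.~Skrzypczak.
Positionality in $\mathbf{\Sigma}^0_2$ and a completeness result.
\emph{Logical Methods in Computer Science}, 22(2):10:1--10:21, 2026. arXiv:2309.17022.

\bibitem[Sun26]{Sun26}
Y.~Sun.
Countable unions of positional $\mathbf{\Pi}^0_3$ objectives and a $\mathbf{\Sigma}^0_4$-complete example.
arXiv:2612.00953, 2026.

\bibitem[Zie98]{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science}, 200(1--2):135--183, 1998.

\end{thebibliography}

\end{document}
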